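\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic,amsmath,amssymb,amsthm,bm,hyperref}

\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\p}{\mathbb{P}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Risk}{\mathrm{Risk}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The Minimax Cost of Calibrating Survey Weights under Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Survey weights are usually calibrated to known population totals, so a single respondent can change all of them. We ask how accurately a population mean can be released under differential privacy when the weights must be learned from the confidential sample. Fixed weights with bias $b$, standard error $v$ and largest entry $W$ give an error of order $b+v+W/\eps$ at privacy loss $\eps$. We show that calibration adds a fourth term, in which precision and privacy interact. For linear outcome models with polytopal covariate domains, this term is, up to logarithms, $\min_m\{W\fR_m+v/(\eps\sqrt m)\}$, where $\fR_m$ is the Rademacher complexity of the model. For example, suppose a sample of size $n$ can be calibrated exactly on $d$ covariates with no weight above five times the average. Then the optimal worst-case error is, within a factor of order $\log n$,
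\[
\frac1{\sqrt n}+\frac1{n\eps}+\min\Big\{\frac{d^{1/4}}{n^{3/4}\eps^{1/2}},\ \frac1{(n\eps)^{2/3}}\Big\}.
\]
The lower bound applies to every private mechanism. The upper bound extends to every bounded outcome model, and shows that calibration costs only logarithmic factors for ridge, kernel and lasso models. We also give a privately tuned estimate and confidence interval that compete with the best weights for the realized sample. Our mechanisms take exponential time.
\end{abstract}

\noindent\textbf{Keywords:} calibration; confidentiality; minimax risk; Rademacher complexity; weighting

\section{Introduction}

Statistical agencies that wish to publish survey estimates under differential privacy (DP) \cite{dmns} have to account for survey weights. Seeman, Si and Reiter \cite{ssr} frame this as a trade-off among bias, precision and privacy. Weights remove bias, large weights call for more noise, and so there is a limit to the bias that is worth correcting. They work out this limit for linear shrinkage of the weights toward a constant, under the assumption that each weight is a fixed attribute of its record.

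Published weights rarely meet that assumption. They are adjusted for nonresponse and calibrated to population totals \cite{ds}, so each weight depends on the covariates of every respondent. Drechsler and Bailie \cite[Section 5]{db} list these adjustments among the main obstacles to DP for surveys. They ask what the trade-off between privacy and accuracy then is, and suggest that regularizing the adjustments may help. The obstacle is still noted in recent applied work \cite{lr}.

One might hope that a good enough mechanism makes calibrated weights as cheap as fixed ones, since only one number is released and the weights stay secret. We show that this is true for some outcome models and false for others, and we identify the property of the model that decides the matter. For nearly uniform weights, the cost of privacy is $1/(n\eps)$ when the weights are fixed and can be as large as $(n\eps)^{-2/3}$ when they are calibrated. Up to a logarithm, no bounded model costs more, however many calibration constraints it has.

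\subsection{Contributions}

\begin{enumerate}
\item In Section \ref{sec:tri}, we establish the bias-precision-privacy trade-off for calibrated weights. Theorem \ref{thm:upper} bounds the error for every bounded outcome model, population and sample. Theorem \ref{thm:lower} is a lower bound for all private mechanisms in linear models. Theorem \ref{thm:char} shows that, for polytopal covariate domains, both are governed by the Rademacher complexity and agree up to logarithms.

\item In Section \ref{sec:algs}, we construct the mechanism. It regularizes the weights by capping them and by smoothing the penalty for imbalance. Its analysis needs no condition on dimension, leverage or conditioning. In Section \ref{sec:ci}, we tune the regularization privately and obtain finite-sample confidence intervals.

\item In Section \ref{sec:examples}, we evaluate the trade-off in specific models. The worst-case cost of $d$ calibration variables grows as $d^{1/4}$ until it reaches $(n\eps)^{-2/3}$. The latter rate already occurs for a stratified probability sample whose selection probabilities are known within a factor of three.
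\end{enumerate}

\subsection{Related Literature}

Choosing weights to trade worst-case bias against variance is minimax linear estimation \cite{donoho}; see \cite{bfhz} for its relation to calibration and covariate balancing. Under DP, Ohnishi and Awan \cite{oa} privatize a parametric balancing step. Lee and Chen \cite{lc} bound the sensitivity of propensity, entropy balancing and kernel weights. Lebeda et al.\ \cite{lebj} aggregate nuisance models fitted on disjoint folds. Related work releases one coordinate of a regression fit \cite{adt,blms}. These results concern particular estimators, or require that the fit be well behaved. We assume only that good weights exist for the realized sample, and we optimize over all mechanisms.

The strongest earlier tools that apply under this assumption are the black-box mechanisms of Linder et al.\ \cite{lrss}. Their error is the largest change in an estimator when roughly $1/\eps$ records are deleted. A union bound over deletions controls this change by $b+W/\eps+v/\sqrt\eps$ up to logarithms. For exactly calibrated, nearly uniform weights, this gives $(n\eps)^{-1/2}$. We improve the exponent to $2/3$ and prove that it cannot be improved further. To our knowledge, no earlier lower bound separates calibrated from fixed weights. Ours also separates protecting whole records from protecting only responses, two requirements that have the same minimax rates in H\"older-smooth regression \cite{zhao}.

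We borrow four techniques. The smoothed penalty adapts martingale renorming \cite{pisier75}, expressed through sequential Rademacher complexity \cite{rst}. The rounding argument in Lemma \ref{lem:stable} is a multiscale form of Maurey's empirical method \cite{pisier81}. Lemma \ref{lem:ext} is a variant of the Lipschitz extension and monotonization constructions in \cite{cd,lrss}. The lower bound uses the coupling form of Le Cam's method \cite{asz}.

\section{Background}

We first describe the estimation problem and then the privacy guarantee. Throughout, $C$ denotes an absolute constant whose value may change, and $\asymp$ denotes equality up to absolute constant factors.

\subsection{Finite Population Estimation}

Each of the $N$ units in a population has a covariate $x\in\cX$ and a response $y\in[-1,1]$. The covariate may include design variables, such as a design weight. The population distribution $Q$ of the covariates is public. In a linear model, only its control totals are needed. The confidential sample is $(\bm x,\bm y)=\{(x_i,y_i)\}_{i=1}^n$, with $n\ge2$.

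We assess accuracy under the prediction approach \cite{royall}. Given the covariates and the selection of respondents, the responses are independent with $\Ex y_i=f(x_i)$. The unknown $f$ belongs to a known class $\cF$ of functions $\cX\to[-1,1]$, which we call the \emph{outcome model}. Expectations are conditional on $\bm x$ unless we say otherwise. The estimand is
\[
\theta=\theta(f)\triangleq\int f\,dQ .
\]
It differs from the realized population mean by at most $N^{-1/2}$ in expected absolute value. To exclude a trivial case, we assume that $\theta$ is not identically zero on $\cF$.

For a finitely supported signed measure $\nu$, let $\|\nu\|_\cF\triangleq\sup_{f\in\cF}|\int f\,d\nu|$. This is a seminorm, and each point mass has $\|\delta_x\|_\cF\le1$. We put weights on the scale of a mean, so uniform weights equal $1/n$. For $w\in\R^n$, the estimate $\ip{w}{\bm y}$ has standard error at most $\|w\|_2$ and worst-case bias
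\[
B(w;\bm x)\triangleq\Big\|\sum_{i=1}^nw_i\delta_{x_i}-Q\Big\|_\cF .
\]

\begin{definition}[Calibratable sample]
The sample $\bm x$ is \emph{$(b,v,W)$-calibratable} if some $w\in\R^n$ satisfies $B(w;\bm x)\le b$, $\|w\|_2\le v$ and $\|w\|_\infty\le W$.
\end{definition}

\subsection{Privacy Definitions and Methods}

Two samples of size $n$ are \emph{adjacent} if they differ in one record $(x_i,y_i)$. Thus covariates and responses are both protected.

\begin{definition}[Zero-concentrated DP \cite{bs}]
A mechanism $M$ is $\rho$-zCDP if, for every $\alpha>1$, the R\'enyi divergence of order $\alpha$ between its output laws on any two adjacent samples is at most $\rho\alpha$.
\end{definition}

We take $0<\rho\le1$ and write $\eps\triangleq\sqrt\rho$. A statistic has sensitivity $S$ if it changes by at most $S$ between adjacent samples. Adding $N(0,S^2/(2\rho))$ noise to such a statistic is $\rho$-zCDP, and the parameters $\rho$ add under adaptive composition \cite{bs}. Our privacy guarantees hold for all samples, whether or not the outcome model is correct.

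The choice of zCDP is not essential. With Laplace noise, Theorem \ref{thm:upper} holds for pure $\eps$-DP with a different constant. Our lower bounds use only that adjacent samples give output laws within total variation distance $\eps$. This follows from $\rho$-zCDP by Pinsker's inequality, and also from $(\eps,\delta)$-DP with $\delta\le\eps/2$.

\section{DP Finite Population Estimation with Calibrated Weights}

We state the trade-off, then give the mechanism that attains it, and finally turn to tuning and interval estimation.

\subsection{Bias-Precision-Privacy Trade-offs}
\label{sec:tri}

Suppose first that $\bm x$ is public and $(b,v,W)$-calibratable. We can then fix suitable weights and apply the Gaussian mechanism, as in \cite{ssr}, for an error of order
\begin{equation}
\label{eq:fixed}
b+v+W/\eps .
\end{equation}
When $\bm x$ is confidential, the error also depends on the size of the outcome model. Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. A sequence $X_1,X_2,\dots$ in $\cX$ is \emph{predictable} if each $X_t$ is a function of $\sigma_1,\dots,\sigma_{t-1}$. The sequential Rademacher complexity of $\cF$ \cite{rst} is
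\[
\fS_m\triangleq\sup_{\text{predictable }(X_t)}\Ex\Big\|\sum_{t=1}^m\sigma_t\delta_{X_t}\Big\|_\cF\ \le\ m .
\]
For any sequence $\mathfrak C=(\mathfrak C_m)$ increasing to infinity, define
\begin{equation}
\label{eq:gamma}
\Gamma_{\mathfrak C}(v,W)\triangleq\min_{m\ge1}\Big\{W\mathfrak C_m+\frac{v}{\eps\sqrt m}\Big\}.
\end{equation}
Finally, let $L\triangleq2(\lceil\log_2n\rceil+1)\sqrt{\log(16n^3)}\asymp\log^{3/2}n$ and
\begin{equation}
\label{eq:psi}
\Psi(v,W)\triangleq v+W/\eps+\Gamma_\fS(Lv,W).
\end{equation}

\begin{theorem}
\label{thm:upper}
For every $\cF$, $Q$ and $v,W>0$, Algorithm \ref{alg:est} is $\rho$-zCDP. For every $b\ge0$, every $(b,v,W)$-calibratable sample and every $f\in\cF$, its output satisfies
\[
\Ex|\hat\theta-\theta|\le2b+12\,\Psi(v,W).
\]
\end{theorem}

The new term $\Gamma$ is necessary even in linear regression. Let $K\subset\R^d$ be a compact, origin-symmetric convex set with nonempty interior, and let $\|\cdot\|_K$ be the norm with unit ball $K$. Each unit has a domain indicator $a\in\{0,1\}$ and a covariate vector $z\in K$. Consider the model with domain intercepts and common slopes,
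\[
\cF_K\triangleq\Big\{(a,z)\mapsto\tfrac12\big(c_a+\ip\beta z\big)\ :\ |c_0|,|c_1|\le1,\ \max_{z\in K}|\ip\beta z|\le1\Big\}.
\]
Here $B(w;\bm x)=0$ is the usual system of calibration equations for the domain sizes and the totals of $z$. The minimax risk is
\[
\Risk_K(b,v,W)\triangleq\sup_Q\ \inf_{M\ \rho\text{-zCDP}}\ \sup\ \Ex|M(\bm x,\bm y)-\theta|.
\]
The outer supremum is over finitely supported distributions. The inner one is over $(b,v,W)$-calibratable samples from the support of $Q$, over $f\in\cF_K$, and over response laws with mean function $f$. We consider the range
\begin{equation}
\label{eq:range}
0\le b<1/2,\qquad 5/n\le v^2\le W\le v\sqrt\eps/3 .
\end{equation}
Up to constants, this is the range of interest. Nonnegative weights with sum one satisfy $1/n\le\|w\|_2^2\le\|w\|_\infty$. Weights above $W'=v\sqrt\eps/3$ can be trimmed to $W'$ at an added bias of at most $v^2/W'=9W'/\eps$.

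The lower bound is expressed through the margin with which $j$ covariate vectors can be shattered:
\[
\gamma_j\triangleq\max_{z_1,\dots,z_j\in K}\ \min_{\|t\|_1=1}\Big\|\sum_{l=1}^jt_lz_l\Big\|_K,
\qquad
\fG_m\triangleq\sqrt m\,\max_{j\le m}\gamma_j\sqrt j .
\]
The sequence $\gamma_j$ is nonincreasing with $\gamma_1=1$, so $\sqrt m\le\fG_m\le m$.

\begin{theorem}
\label{thm:lower}
For every $K$ and all parameters in \eqref{eq:range},
\[
\Risk_K(b,v,W)\ge C^{-1}\big(b+v+W/\eps+\Gamma_\fG(v,W)\big).
\]
This remains true if calibratability is restricted to nonnegative weights. If only the responses are protected, the minimax risk is instead of the order \eqref{eq:fixed}.
\end{theorem}

The proof is in Appendix \ref{apx:lower}, and its idea explains the two terms in \eqref{eq:gamma}. Suppose that $m$ respondents each carry an imbalance in a different direction, which the rest of the sample must cancel. Leaving these imbalances in place costs a bias of $W$ times the complexity of the model on $m$ points. Each correction, however, is estimated with standard error about $v/\sqrt m$, which can be far larger than $W$. Changing the covariates of $1/\eps$ of these respondents, chosen according to the signs of the estimation errors, therefore moves the total correction by about $v/(\eps\sqrt m)$. A private mechanism cannot distinguish such a shift from a real bias.

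The two bounds are linked by the ordinary Rademacher complexity
\[
\fR_m\triangleq\max_{z_1,\dots,z_m\in K}\Ex\Big\|\sum_{t=1}^m\sigma_tz_t\Big\|_K .
\]

\begin{theorem}
\label{thm:char}
Assume \eqref{eq:range}, and let
\[
\Lambda\triangleq b+v+\frac W\eps+\min_{m\ge1}\Big\{W\fR_m+\frac{v}{\eps\sqrt m}\Big\}.
\]
If $K$ is a polytope with $H$ vertices, in any dimension, then
\[
\frac{\Lambda}{C\log^2n}\ \le\ \Risk_K(b,v,W)\ \le\ C\log^2(Hn)\,\Lambda .
\]
The left inequality holds for every $K$.
\end{theorem}

The proof is in Appendix \ref{apx:char}. Polytopes arise naturally in finite populations. If $K$ is the symmetric convex hull of the covariate vectors on the frame, then $H\le2N$, and the constraint on $\beta$ says only that the linear predictor is bounded on the frame.

\subsection{DP Algorithm for Regularized Calibration}
\label{sec:algs}

Fix $v,W>0$, and let $m$ attain the minimum in $\Gamma_\fS(Lv,W)$. The seminorm $\|\cdot\|_\cF$ may have corners, near which optimal weights react sharply to one record. We therefore smooth it. Define
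\[
V_t(\nu)\triangleq\sup_{\text{predictable }(X_i)}\Ex\Big\|\nu+W\sum_{i=1}^t\sigma_i\delta_{X_i}\Big\|_\cF,
\qquad
U\triangleq\frac1m\sum_{t=0}^{m-1}V_t .
\]
The function $U$ does not depend on the sample.

\begin{lemma}
\label{lem:penalty}
The function $U$ is convex. For all $\nu$ and $x\in\cX$,
\begin{gather}
\|\nu\|_\cF\le U(\nu)\le\|\nu\|_\cF+W\fS_m,\label{eq:U1}\\
\tfrac12\big[U(\nu+W\delta_x)+U(\nu-W\delta_x)\big]\le U(\nu)+W\fS_m/m.\label{eq:U2}
\end{gather}
\end{lemma}

\begin{proof}
Each $V_t$ is a supremum of convex functions. For $t\le m$, Jensen's inequality and the triangle inequality give $\|\nu\|_\cF=V_0(\nu)\le V_t(\nu)\le V_m(\nu)\le\|\nu\|_\cF+W\fS_m$. This proves \eqref{eq:U1}. Taking $X_1=x$ in the definition of $V_{t+1}$ gives $\frac12[V_t(\nu+W\delta_x)+V_t(\nu-W\delta_x)]\le V_{t+1}(\nu)$. Averaging over $t<m$ bounds the left side of \eqref{eq:U2} by $U(\nu)+(V_m(\nu)-V_0(\nu))/m$.
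\end{proof}

Set $\lambda\triangleq v^2/(v+W\fS_m)$. For each subsample $A\subseteq[n]$, define the regularized weights
\begin{equation}
\label{eq:weights}
w^A\triangleq\argmin_{\substack{\|w\|_\infty\le W\\ w_i=0\text{ for }i\notin A}}\ \Big\{\frac12\|w\|_2^2+\lambda\,U\Big(\sum_{i}w_i\delta_{x_i}-Q\Big)\Big\}.
\end{equation}
The minimizer is unique, and the estimate $T_A\triangleq\ip{w^A}{\bm y}$ depends only on the records in $A$. Write $A^c=[n]\setminus A$ and $\xi_i=y_i-f(x_i)$. The main step is to show that the sampling error of $T_A$ changes at most linearly in the number of deleted records, simultaneously for all deletions.

\begin{lemma}
\label{lem:stable}
For every $\bm x$, with probability at least $1-1/n$,
\[
\big|\ip{w^A-w^{[n]}}{\xi}\big|\le\Big(6W+\frac{Lv}{\sqrt m}\Big)|A^c|\qquad\text{for all }A\subseteq[n].
\]
\end{lemma}

A direct union bound would give growth of order $|A^c|^{3/2}$, which is not enough. The proof in Appendix \ref{apx:stable} avoids this by approximating each deletion with successively sparser perturbations.

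Lemma \ref{lem:stable} concerns typical responses, while DP concerns all responses. To close this gap, fix $\Delta>0$ and define, for $S\subseteq[n]$,
\begin{equation}
\label{eq:G}
\overline T(S)\triangleq\max_{A\subseteq S}\{T_A-\Delta|S\setminus A|\},
\qquad
G(S)\triangleq\min_{S'\subseteq S}\{\overline T(S')+\Delta|S\setminus S'|\}.
\end{equation}

\begin{lemma}
\label{lem:ext}
The statistic $G([n])$ has sensitivity at most $2\Delta$. For every $t\in\R$,
\[
|G([n])-t|\le\max_{A\subseteq[n]}\{|T_A-t|-\Delta|A^c|\}.
\]
\end{lemma}

\begin{proof}
Fix $j\in[n]$. Restricting the minimum to sets that omit $j$ gives $G([n])\le G([n]\setminus\{j\})+\Delta$. For the reverse direction, let $S'$ attain $G([n])$. If $j\notin S'$, then $G([n]\setminus\{j\})\le G([n])-\Delta$. If $j\in S'$, then $\overline T(S'\setminus\{j\})\le\overline T(S')+\Delta$, so $G([n]\setminus\{j\})\le G([n])+\Delta$. Samples that differ only in record $j$ have the same value of $G([n]\setminus\{j\})$, which proves the first claim. For the second, take $S'=[n]$ to bound $G([n])$ from above, and use $\overline T(S')\ge T_{S'}$ to bound it from below.
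\end{proof}

\begin{algorithm}[t]
\caption{DP calibrated estimate of the population mean}
\label{alg:est}
\begin{algorithmic}
\REQUIRE Sample $(\bm x,\bm y)$; public $\cF$, $Q$, $v$, $W$, $\rho$.
\STATE Let $m$ attain $\Gamma_\fS(Lv,W)$, and set $\Delta=7W+Lv/\sqrt m$.
\STATE Compute $w^A$ from \eqref{eq:weights} and $T_A=\ip{w^A}{\bm y}$ for each $A\subseteq[n]$.
\STATE Compute $G([n])$ from \eqref{eq:G}.
\RETURN $\hat\theta\sim N\big(G([n]),\,2\Delta^2/\rho\big)$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Privacy follows from Lemma \ref{lem:ext}. For accuracy, take weights that witness calibratability and set their entries outside $A$ to zero. The result is feasible in \eqref{eq:weights} and has bias at most $b+W|A^c|$. By \eqref{eq:U1},
\[
\tfrac12\|w^A\|_2^2+\lambda B(w^A;\bm x)\le\tfrac12v^2+\lambda\big(b+W|A^c|+W\fS_m\big).
\]
Since $\lambda\le v$ and $\lambda W\fS_m\le v^2$, this gives
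\[
B(w^A;\bm x)\le b+\tfrac12v+\tfrac32W\fS_m+W|A^c|,
\qquad
\|w^{[n]}\|_2^2\le3v^2+2vb\le(2v+b)^2 .
\]
On the event of Lemma \ref{lem:stable}, every $A$ therefore satisfies
\[
|T_A-\theta|-\Delta|A^c|\le b+\tfrac12v+\tfrac32W\fS_m+|\ip{w^{[n]}}\xi| .
\]
Off that event, the same bound holds with $4nW$ added, because $|\xi_i|\le2$. Also $\Ex|\ip{w^{[n]}}\xi|\le\|w^{[n]}\|_2$. Lemma \ref{lem:ext} with $t=\theta$ now yields
\[
\Ex|G([n])-\theta|\le2b+\tfrac52v+\tfrac32W\fS_m+4W .
\]
The Gaussian noise adds at most $2\Delta/(\eps\sqrt\pi)\le8W/\eps+2Lv/(\eps\sqrt m)$. As $\eps\le1$, the total is at most $2b+12\Psi(v,W)$.
\end{proof}

\subsection{Accounting for Tuning and Sampling Error}
\label{sec:ci}

The best values of $v$ and $W$ depend on the confidential covariates. The best bound available from Theorem \ref{thm:upper} is of the order of
\[
R(\bm x)\triangleq\min_{w\in\R^n}\big\{B(w;\bm x)+\Psi(\|w\|_2,\|w\|_\infty)\big\}.
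\]
This minimum ranges over all weights, including design, shrunken, trimmed, raked and regression weights. The function $\Psi$ is nondecreasing, concave and positively homogeneous, and $\Psi(v,W)\le2W/\eps+(1+L/\eps)v$. Hence the objective is continuous and coercive, and the minimum is attained. It is positive because $\|Q\|_\cF>0$.

Following \cite{ssr}, we spend part of the privacy budget on tuning. Algorithm \ref{alg:ci} first estimates $R(\bm x)$ within a constant factor and then selects a cap on the weights. Smaller caps have smaller sensitivity, so they need geometrically smaller shares of the budget. We have not optimized the constants.

\begin{algorithm}[t]
\caption{DP calibrated confidence interval with private tuning}
\label{alg:ci}
\begin{algorithmic}[1]
\REQUIRE Sample $(\bm x,\bm y)$; public $\cF$, $Q$, $\rho$, and $\alpha\in(0,1)$.
\STATE Draw $Z\sim N(0,1)$ and set $\hat R=R(\bm x)\exp\{\sqrt{3/2}\,(Z+z_{\alpha/6})\}$, where $z_{\alpha/6}$ is the upper $\alpha/6$ normal quantile.
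\STATE For $i=0,\dots,I=\lceil\log_2n\rceil$, set $W_i=2^{-i}\eps\hat R$, solve $\Psi(v_i,W_i)=3\hat R$ for $v_i>0$, and draw
\[
\hat b_i\sim N(b_i,\ 3\cdot2^{-i}\hat R^2),\qquad b_i=\min\{B(w;\bm x):\|w\|_2\le v_i,\ \|w\|_\infty\le W_i\}.
\]
\STATE With $\hat\imath=\argmin_i\hat b_i$, obtain $\hat\theta$ from Algorithm \ref{alg:est} using $v_{\hat\imath}$, $W_{\hat\imath}$ and budget $\rho/3$.
\RETURN $\hat\theta\pm252\,\alpha^{-3/2}\hat R$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:ci}
Algorithm \ref{alg:ci} is $\rho$-zCDP. For every $\bm x$ and $f\in\cF$, with probability at least $1-\alpha$ its interval contains $\theta$ and has length at most $C_\alpha R(\bm x)$, where $C_\alpha$ depends only on $\alpha$.
\end{theorem}

\begin{proof}
The properties of $\Psi$ above show that each $v_i$ exists. Let $w^\circ$ attain $R(\bm x)$, so that $\|w^\circ\|_\infty\le\eps R(\bm x)$. If $\bm x'$ differs from $\bm x$ in record $j$, setting $w^\circ_j$ to zero shows that $R(\bm x')\le(1+\eps)R(\bm x)$. Thus $\log R$ has sensitivity $\eps$, and step 1 costs $\rho/3$. In the same way, given $\hat R$, each $b_i$ has sensitivity $W_i$. Step 2 therefore costs $\sum_i2^{-i}\rho/6\le\rho/3$, and step 3 costs $\rho/3$.

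With probability $1-\alpha/3$, we have $R(\bm x)\le\hat R\le R(\bm x)\exp(\sqrt6\,z_{\alpha/6})$. We claim that $\min_ib_i\le2\hat R$ on this event. If $\|w^\circ\|_\infty\le W_I$, then $b_I\le B(0;\bm x)\le B(w^\circ;\bm x)+nW_I\le2\hat R$. Otherwise, some $i$ has $W_i/2<\|w^\circ\|_\infty\le W_i$. Then $\Psi(\|w^\circ\|_2,W_i)\le2\hat R$, so $\|w^\circ\|_2\le v_i$ and $b_i\le\hat R$.

Given $\hat R$, we have $\sum_i\Ex(\hat b_i-b_i)^2\le6\hat R^2$. So, except with probability $\alpha/3$, all $|\hat b_i-b_i|\le\sqrt{18/\alpha}\,\hat R$. On both events, $b_{\hat\imath}\le(2+2\sqrt{18/\alpha})\hat R$. Steps 1 and 2 do not use $\bm y$, and replacing $\rho$ by $\rho/3$ multiplies $\Psi$ by at most $\sqrt3$. Conditionally on these steps, Theorem \ref{thm:upper} thus gives
\[
\Ex|\hat\theta-\theta|\le2b_{\hat\imath}+36\sqrt3\,\hat R\le84\,\alpha^{-1/2}\hat R .
\]
By Markov's inequality, the interval then misses $\theta$ with probability at most $\alpha/3$.
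\end{proof}

\section{Analyses of Specific Outcome Models}
\label{sec:examples}

\subsection{Models in Which Calibration Is Nearly Free}

\begin{corollary}
\label{cor:free}
Suppose that $\fS_m\le D\sqrt m$ for all $m$, with $D\ge1$. Then, on every $(b,v,W)$-calibratable sample, Algorithm \ref{alg:est} satisfies
\[
\Ex|\hat\theta-\theta|\le2b+C\Big(v+\frac W\eps+\sqrt{\frac{DLvW}\eps}\Big)\le2b+C\sqrt{DL}\,\Big(v+\frac W\eps\Big).
\]
\end{corollary}

\begin{proof}
Take $m=\lceil Lv/(\eps DW)\rceil$ in $\Gamma_\fS(Lv,W)$, using $\fS_1\le1$ if $m=1$. This bounds $\Gamma_\fS(Lv,W)$ by $W+3\sqrt{DLvW/\eps}$.
\end{proof}

This covers several familiar models.
\begin{itemize}
\item \emph{Ridge and kernel models.} If $\cF$ is the unit ball of a reproducing kernel Hilbert space with kernel bounded by one, orthogonality of martingale increments gives $D=1$.
\item \emph{Lasso models.} If $\cF$ lies in the absolutely convex hull of $d$ functions bounded by one, Azuma's inequality gives $D=\sqrt{2\log(2d)}$.
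\item \emph{Main effects.} Let $\cF$ consist of the additive functions bounded by one on the full cross-classification of $q$ variables, each with at most $k$ categories. After centering each main effect at its midrange, the sup-norms of the effects and the intercept sum to at most one. So $\cF$ lies in the absolutely convex hull of at most $q2^k$ sign-valued functions, and we can take $D\le C\sqrt{k+\log q}$. Calibrating on many small margins thus costs little.
\end{itemize}

\subsection{Models in Which Calibration Has a Polynomial Cost}

\begin{corollary}
\label{cor:lp}
Let $K$ be the unit ball of $\ell_p^d$ with $1\le p\le2$, and assume \eqref{eq:range}. Then $\Risk_K(b,v,W)$ lies between $C^{-1}$ and $C\log n$ times
\[
b+v+\frac W\eps+\min\bigg\{\Big(\frac{d^{1/p-1/2}\,vW}{\eps}\Big)^{1/2},\ \Big(\frac{v^2W^p}{\eps^2}\Big)^{1/(2+p)}\bigg\}.
\]
The upper bound with $p=1$ holds for every outcome model whose linear span has dimension at most $d$, where $d=\infty$ is allowed.
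\end{corollary}

\begin{proof}
Put $\mathfrak C_m=\min\{d^{1/p-1/2}\sqrt m,\ m^{1/p}\}$. The coordinate vectors give $\gamma_j\ge j^{1/p-1}$ for $j\le d$, so $\fG_m\ge\mathfrak C_m$. For a predictable sequence $z_t\in K$, we have $\Ex\|\sum_{t\le m}\sigma_tz_t\|_2^2\le m$. The inequality $|s+t|^p+|s-t|^p\le2|s|^p+2|t|^p$ likewise gives $\Ex\|\sum_{t\le m}\sigma_tz_t\|_p^p\le m$. The intercepts contribute at most $\sqrt m$, so $\fS_m\le2\mathfrak C_m$. Now apply Theorems \ref{thm:upper} and \ref{thm:lower} and optimize over $m$. The constraint $m\ge1$ does not affect the minimum because $W\le v/\eps$, and $L$ enters with exponent at most $2/3$.

For a general model of dimension $d$, John's theorem gives a Euclidean seminorm $|\cdot|$ with $\|\nu\|_\cF\le|\nu|\le\sqrt d\,\|\nu\|_\cF$. Hence $\fS_m\le\min\{\sqrt{dm},m\}$, which is $\mathfrak C_m$ for $p=1$.
\end{proof}

Consider samples that can be calibrated exactly by nonnegative weights with sum one and maximum at most $5/n$. We may take $b=0$ and $v^2=W=5/n$, and \eqref{eq:range} holds when $n\eps\ge45$. Corollary \ref{cor:lp} with $p=1$ then gives the rate in the abstract. Table \ref{tab:rates} collects the cases.

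\begin{table}[t]
\centering
\begin{tabular}{l|l}
\hline
Setting & Error in addition to $n^{-1/2}+(n\eps)^{-1}$\\
\hline
Public covariates, any model & none\\
Ridge, kernel or lasso model & logarithmic factors only\\
Worst model with $d$ covariates & $\min\{d^{1/4}n^{-3/4}\eps^{-1/2},\ (n\eps)^{-2/3}\}$\\
Worst bounded model & $(n\eps)^{-2/3}$\\
\hline
\end{tabular}
\caption{Minimax error, up to logarithms, for samples that can be calibrated exactly with weights at most $5/n$.}
\label{tab:rates}
\end{table}

With fixed weights, privacy leaves the root-$n$ rate intact down to $\eps\asymp n^{-1/2}$. With calibrated weights, the worst-case threshold is $\eps\asymp n^{-1/4}$, up to logarithms. At $\eps=n^{-1/2}$, the two errors are of order $n^{-1/2}$ and $n^{-1/3}$.

The lower bound does not depend on an adversarial choice of the sample. The next result, proved in Appendix \ref{apx:design}, averages over a sampling design.

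\begin{proposition}
\label{prop:design}
Assume \eqref{eq:range}, and let $K$ be the unit ball of $\ell_1^d$ with $d\ge(v/(\eps W))^{2/3}$. There are a covariate distribution $Q$ and a family of stratified probability designs with the following properties. Every possible sample is $(0,v,W)$-calibratable with nonnegative weights. Each unit's inclusion probability varies by a factor of at most three across the family. For every $\rho$-zCDP mechanism $M$, some design in the family and some $f\in\cF_K$ give
\[
\Ex|M(\bm x,\bm y)-\theta|\ge\frac1{64}\Big(\frac{v^2W}{\eps^2}\Big)^{1/3},
\]
where the expectation includes the draw of the sample.
\end{proposition}

\section{Discussion}

When weights are learned from the sample, the largest weight no longer determines the cost of privacy. The standard error and the complexity of the outcome model enter as well, through \eqref{eq:gamma}. This bears on the proposal in \cite{db} to regularize weighting adjustments. For ridge, kernel and lasso models, regularization recovers the accuracy of fixed weights up to logarithms. For richer linear models, no mechanism does so in general, even when nearly uniform weights calibrate the sample exactly.

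The results have limits. Algorithm \ref{alg:est} solves a convex program for every subsample, so it establishes attainable accuracy and is not a production method. We do not know whether the same rates can be reached in polynomial time. Our upper bounds rely on the outcome model, whereas the analysis in \cite{ssr} is design-based. The lower bounds are worst-case over populations and use a convex covariate domain, so a particular survey may pay less. Finally, logarithmic gaps remain, and for a general convex body $K$ we have not shown that the sequential complexity in Theorem \ref{thm:upper} can be replaced by the ordinary one.

\appendix

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:stable}}
\label{apx:stable}

Fix $\bm x$. Define the finite convex function $J(w)=\lambda U(\sum_iw_i\delta_{x_i}-Q)$ on $\R^n$. For a shift $u\in\R^n$, let
\[
\varphi(u)=\min_{\|w\|_\infty\le W}\Big\{\frac12\|w\|_2^2+J(w+u)\Big\},
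\]
and let $w(u)$ be the minimizer. Then $\varphi$ is convex and $w(0)=w^{[n]}$. A vector $w$ equals $w(u)$ exactly when, for some $g\in\partial J(w+u)$, it minimizes $\frac12\|\cdot\|_2^2+\ip g\cdot$ over $[-W,W]^n$. Equivalently, $w_i=\mathrm{clip}(-g_i)$ for all $i$, where $\mathrm{clip}$ is the projection onto $[-W,W]$.

\medskip
\noindent\emph{Step 1: every deletion is a shift.} For each $A$ there is a vector $u_A$, supported on $A^c$, such that
\begin{equation}
\label{eq:shift}
\|u_A\|_\infty\le W,\qquad w^A=w(u_A)+u_A .
\end{equation}
Indeed, optimality in \eqref{eq:weights} gives $g\in\partial J(w^A)$ with $w^A_i=\mathrm{clip}(-g_i)$ for $i\in A$. Put $\bar w_i=\mathrm{clip}(-g_i)$ for all $i$, and $u_A=w^A-\bar w$. Then $g\in\partial J(\bar w+u_A)$, so $\bar w=w(u_A)$. We fix one such $u_A$ for each $A$. This choice depends only on $\bm x$.

\medskip
\noindent\emph{Step 2: mean-zero shifts move the weights little.} Let $q\ge1$ be an integer. Let $\zeta$ have independent mean-zero coordinates bounded by $qW$, and suppose it vanishes outside a fixed set of $s$ coordinates. We claim that, for every $u$,
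\begin{equation}
\label{eq:move}
\Ex\|w(u+\zeta)-w(u)\|_2^2\le2sq^2v^2/m .
\end{equation}
Let $e_j$ be the $j$th coordinate vector. Using $w(u)$ as a candidate in both minimizations and applying \eqref{eq:U2}, we get
\[
\tfrac12[\varphi(u+We_j)+\varphi(u-We_j)]-\varphi(u)\le\lambda W\fS_m/m\le v^2/m .
\]
A second difference with step $qW$ is a sum of $q^2$ second differences with step $W$. So the same bound holds for step $qW$ with right side $q^2v^2/m$. A convex function lies below its chord, and $\zeta_j$ has mean zero, so $\Ex\varphi(u+\zeta_je_j)\le\varphi(u)+q^2v^2/m$. Adding one coordinate at a time gives
\[
\Ex\varphi(u+\zeta)\le\varphi(u)+sq^2v^2/m .
\]
Now let $g$ be the subgradient associated with $w=w(u)$, and write $w'=w(u+\zeta)$. The subgradient inequality and strong convexity give
\begin{align*}
\varphi(u+\zeta)&\ge\tfrac12\|w'\|_2^2+J(w+u)+\ip g{w'-w}+\ip g\zeta\\
&\ge\varphi(u)+\tfrac12\|w'-w\|_2^2+\ip g\zeta .
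\end{align*}
Taking expectations proves \eqref{eq:move}.

\medskip
\noindent\emph{Step 3: a chain of roundings.} Let $I=\lceil\log_2n\rceil$. Given $A$ with $|A^c|=\ell\ge1$, define random vectors $u^0,\dots,u^I$, independently of $\xi$, as follows. Independently for each $j$, let $u^0_j$ equal $W\,\mathrm{sign}(u_{A,j})$ with probability $|u_{A,j}|/W$, and zero otherwise. To obtain $u^{i+1}$ from $u^i$, independently double each nonzero coordinate or set it to zero, with equal probabilities. Every step has conditional mean zero. Moreover, $u^i\in\{0,\pm2^iW\}^n$, and its number $s_i$ of nonzero coordinates satisfies $\Ex s_i\le2^{-i}\ell$.

Call a possible transition $(u,u')$ in any of these chains a \emph{link}. Its \emph{size} is $|A^c|$ for a first step $(u_A,u^0)$, and $s_i$ for a step $(u^i,u^{i+1})$. Links of size zero have $u=u'=0$. The number of links of size $s\ge1$ is at most
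\[
(2n)^s+I(4n)^s\le(4n^2)^s,
\]
since $I+1\le n$. The set of links is determined by $\bm x$.

The $\xi_i$ are independent and centered, and each lies in an interval of length two. Put $\kappa=\sqrt{2\log(16n^3)}$. By Hoeffding's inequality, the bound
\begin{equation}
\label{eq:links}
|\ip{w(u')-w(u)}\xi|\le\kappa\sqrt s\,\|w(u')-w(u)\|_2
\end{equation}
holds for all links of all sizes $s$, except with probability
\[
\sum_{s\ge1}2(4n^2)^se^{-s\kappa^2/2}=2\sum_{s\ge1}(4n)^{-s}\le1/n .
\]

\medskip
\noindent\emph{Step 4: summing along the chain.} Fix $\xi$ satisfying \eqref{eq:links}, fix $A$, and take expectations over the roundings only. By \eqref{eq:links} and \eqref{eq:move} with $q=1$,
\[
\Ex|\ip{w(u^0)-w(u_A)}\xi|\le\kappa\sqrt\ell\cdot\sqrt{2\ell v^2/m}=\sqrt2\,\kappa\ell v/\sqrt m .
\]
Conditioning on $u^i$ and using \eqref{eq:move} with $q=2^i$, we similarly have
\[
\Ex|\ip{w(u^{i+1})-w(u^i)}\xi|\le\sqrt2\,\kappa\,2^i(\Ex s_i)\,v/\sqrt m\le\sqrt2\,\kappa\ell v/\sqrt m .
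\]
At the end of the chain, $\p(u^I\ne0)\le\ell/n$, so
\[
\Ex|\ip{w(u^I)-w(0)}\xi|\le4nW\cdot\ell/n=4W\ell .
\]
Finally, $|\ip{u_A}\xi|\le2W\ell$. By \eqref{eq:shift} and the triangle inequality,
\[
|\ip{w^A-w^{[n]}}\xi|\le\ell\big(6W+\sqrt2\,\kappa(I+1)v/\sqrt m\big).
\]
Since $\sqrt2\,\kappa(I+1)=L$, this is the claim. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
\label{apx:lower}

Write $h=v/W$. By \eqref{eq:range},
\begin{equation}
\label{eq:h}
9/\eps\le h^2\le1/v^2,\qquad h^2W\le1,\qquad n\ge5/v^2 .
\end{equation}
When $b$ and $W$ are rational, each $Q$ below is the covariate distribution of an arbitrarily large finite population.

We use the following testing argument. Take two priors on admissible instances with the same $Q$, one with $\theta=\vartheta$ and the other with $\theta=-\vartheta$. If the two marginal laws of the output are within total variation distance $1/2$, then the maximum risk is at least $\vartheta/2$, because $|t-\vartheta|+|t+\vartheta|\ge2\vartheta$ for all $t$. This condition holds if the two laws of the data are within distance $1/2$. It also holds if they can be coupled so that the expected number of differing records is at most $1/(2\eps)$, since each changed record moves the output law by at most $\eps$.

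We also use that two sign-valued variables with means $\mu$ and $-\mu$, where $0\le\mu\le1/3$, have Kullback--Leibler divergence $\mu\log\frac{1+\mu}{1-\mu}\le3\mu^2$.

\medskip
\noindent\emph{Step 1: the three terms for fixed weights.} Set $c_0=0$ and $\beta=0$, and let $Q$ be supported on $(0,0)$ and $(1,0)$.

For the bias term, let domain 1 have mass $2b$ and no sampled units. Equal weights $(1-2b)/n$ have bias $b$. The choices $c_1=\pm1$ give the same data and $\theta=\pm b$, so the risk is at least $b/2$.

Next, for an integer $q\le h^2/4$, let domain 1 have mass $qW\le1/4$ and $q$ sampled units, each of weight $W$. Divide the remaining weight equally among the other $n-q\ge4/v^2$ records. This sample is $(0,v,W)$-calibratable. Let the responses be zero in domain 0 and sign-valued with mean $c_1/2=\pm\mu$ in domain 1. Then $\theta=\pm qW\mu$.

Take $q=\lfloor h^2/4\rfloor\ge h^2/8$ and $\mu=1/(4\sqrt q)$. By Pinsker's inequality, the data laws are within $\sqrt{3/32}<1/2$. The risk is thus at least $W\sqrt q/8\ge v/23$.

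Take instead $q=\lceil1/\eps\rceil\le2/\eps\le h^2/4$ and $\mu=1/4$. The data can be coupled to differ in $q/4\le1/(2\eps)$ records on average. The risk is thus at least $W/(8\eps)$.

These three arguments never change a covariate. Together with the Gaussian mechanism for fixed weights, they prove the last claim of the theorem.

\medskip
\noindent\emph{Step 2: a family of calibratable samples.} Fix $m\le h^2/4$. Let $j\le m$ attain the maximum in $\fG_m$, and let $z_1,\dots,z_j$ attain $\gamma_j$. Put $r=\lfloor\sqrt{m/j}\rfloor$, so that
\begin{equation}
\label{eq:rj}
r\sqrt j\le\sqrt m,\qquad rj\le m,\qquad rj\gamma_j\ge\fG_m/2 .
\end{equation}
Define
\[
\omega=rjW\le\frac14,\qquad\eta=\frac{2\omega}{1-\omega}\le\frac23,\qquad t=\Big\lceil\frac2{jv^2}\Big\rceil\le\frac9{4jv^2},
\]
where the last bound uses $jv^2\le1/4$. Let $Q$ spread mass $\omega$ uniformly over the points $(1,\pm z_l)$. Let it spread mass $1-\omega$ uniformly over $(0,0)$ and the points $(0,\pm\eta z_l)$. The population mean of $z$ is zero.

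For $s\in\{-1,1\}^j$, form a sample as follows. For each $l\le j$, include
\begin{itemize}
\item $r$ \emph{small-domain} records at $(1,s_lz_l)$, and
\item $2t$ \emph{bulk} records, of which $t$ are at $(0,\eta z_l)$ and $t$ are at $(0,-\eta z_l)$.
\end{itemize}
This uses $rj+2jt\le19/(4v^2)<n$ records. Place the remaining records at $(0,0)$. Only the small-domain covariates depend on $s$.

Give weight $W$ to the small-domain records and weight zero to the records at $(0,0)$. Give weight $(1-\omega)(1\mp s_l/2)/(2jt)$ to each bulk record at $(0,\pm\eta z_l)$. The weighted domain sizes are $\omega$ and $1-\omega$. The contribution of index $l$ to the weighted total of $z$ is
\[
rWs_lz_l-\frac{(1-\omega)\eta}{2j}s_lz_l=0 .
\]
Each bulk weight is at most $3/(4jt)\le v^2\le W$. The sum of squared weights is at most $rjW^2+5/(8jt)\le v^2/4+5v^2/16$. So the sample is $(0,v,W)$-calibratable with nonnegative weights for every $s$.

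\medskip
\noindent\emph{Step 3: two priors.} Let $0<\gamma\le\gamma_j$. For each $\sigma\in\{-1,1\}^j$, the linear functional $\sum_lt_lz_l\mapsto\gamma\sum_lt_l\sigma_l$ has norm at most one with respect to $\|\cdot\|_K$. By the Hahn--Banach theorem, there is an admissible $\beta_\sigma$ with $\ip{\beta_\sigma}{z_l}=\gamma\sigma_l$ for all $l$.

Under the prior indexed by $\tau\in\{-1,1\}$, draw $\sigma$ uniformly and set
\[
\beta=\beta_\sigma,\qquad c_0=0,\qquad c_1=-\tau\gamma,\qquad s=\tau\sigma .
\]
Then $\theta=-\tau\omega\gamma/2$. Each small-domain record has mean $(-\tau\gamma+\gamma s_l\sigma_l)/2=0$. We set these responses to zero, and likewise the responses at $(0,0)$. The bulk responses at $(0,\pm\eta z_l)$ are sign-valued with mean $\pm\mu\sigma_l$, where $\mu=\eta\gamma/2\le4\omega\gamma/3\le1/3$.

\medskip
\noindent\emph{Step 4: the coupling.} Let $Y_l$ collect the $2t$ bulk responses with index $l$. The law of $(Y_1,\dots,Y_j)$ does not depend on $\tau$, so we use the same bulk data under both priors. Let $\bar\sigma_l=\Ex[\sigma_l\mid Y_l]$. Given the bulk data, the signs $s_l$ are independent with means $\tau\bar\sigma_l$. We can therefore couple the two versions of $s_l$ so that they differ with conditional probability $|\bar\sigma_l|$.

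By Bayes' rule, $\Ex|\bar\sigma_l|$ is the total variation distance between the laws of $Y_l$ given $\sigma_l=1$ and given $\sigma_l=-1$. Pinsker's inequality gives
\[
\Ex|\bar\sigma_l|\le\mu\sqrt{3t}\le\frac{4\omega\gamma}{v\sqrt j}.
\]
Each differing sign changes $r$ records, so the expected number of differing records is at most $4\omega\gamma r\sqrt j/v$. This is at most $1/(2\eps)$ if we choose $\gamma$ by
\begin{equation}
\label{eq:choice}
\omega\gamma=\min\Big\{rjW\gamma_j,\ \frac v{8\eps r\sqrt j}\Big\}.
\end{equation}
The risk is then at least $\omega\gamma/4$. By \eqref{eq:rj},
\begin{equation}
\label{eq:minm}
\Risk_K(b,v,W)\ge\frac1{32}\min\Big\{W\fG_m,\ \frac v{\eps\sqrt m}\Big\}.
\end{equation}

\medskip
\noindent\emph{Step 5: the choice of $m$.} If $m>h^2/4$, then $v/(\eps\sqrt m)<2W/\eps$, and \eqref{eq:minm} follows from Step 1. So \eqref{eq:minm} holds for all $m$. Take the least $m$ with $W\fG_m\ge v/(\eps\sqrt m)$. It is at least two, since $W\fG_1=W<v/\eps$. Evaluating \eqref{eq:gamma} at $m-1$ gives
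\[
\Gamma_\fG(v,W)\le\frac{2v}{\eps\sqrt{m-1}}\le\frac{2\sqrt2\,v}{\eps\sqrt m}\le64\sqrt2\,\Risk_K(b,v,W).
\]
Combining this with Step 1 completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:design}}
\label{apx:design}

Use the population and samples of Step 2 in Appendix \ref{apx:lower}, with $r=1$, $j=m=\lfloor(h/\eps)^{2/3}\rfloor$ and $z_l=e_l$. Then $\gamma_j=1$, and $j\le h^2/4$ by \eqref{eq:h}.

In domain 0, treat each covariate value as a stratum and take a simple random sample of the size specified there. In domain 1, let stratum $l$ consist of the units at $(1,\pm z_l)$. Under prior $\tau$, draw $\sigma$ uniformly and set $\beta=\beta_\sigma$, $c_0=0$ and $c_1=-\tau\gamma/2$. The design draws one unit from each stratum $l$, independently. It selects the sign $s_l=\tau\sigma_l$ with probability $3/4$ and the opposite sign with probability $1/4$, and then selects uniformly among the units with that sign. Every possible sample is calibratable as before, and inclusion probabilities vary across designs by a factor of at most three. Let all responses be sign-valued. We now have $\theta=-\tau\omega\gamma/4$.

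If $\sigma_l$ is uniform, then $s_l$ is uniform and independent of $s_l\sigma_l$, which has mean $\tau/2$. The sampled response $y$ has mean $\gamma(s_l\sigma_l-\tau/2)/2$ given $(s_l,\sigma_l)$, and hence mean zero given $s_l$. So $(s_l,y)$ is uniform on $\{-1,1\}^2$ under both priors.

Given the bulk data, the law of $\sigma_l$ is within total variation distance $|\bar\sigma_l|/2$ of uniform. The two conditional laws of the record from stratum $l$ are therefore within $|\bar\sigma_l|$ of each other, and these records are conditionally independent. The responses at $(0,0)$ are independent uniform signs under both priors. The coupling bound of Step 4 thus applies unchanged. With $\gamma$ from \eqref{eq:choice}, the risk is at least
\[
\frac{\omega\gamma}8=\frac18\min\Big\{jW,\ \frac v{8\eps\sqrt j}\Big\}\ge\frac1{64}\Big(\frac{v^2W}{\eps^2}\Big)^{1/3}.
\]
This proves the proposition. \qed

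\subsection{Proof of Theorem \ref{thm:char}}
\label{apx:char}

A class of functions \emph{$\gamma$-shatters} $z_1,\dots,z_j$ if there are thresholds $r_1,\dots,r_j$ such that, for every $\sigma\in\{-1,1\}^j$, some function $g_\sigma$ in the class satisfies $\sigma_l(g_\sigma(z_l)-r_l)\ge\gamma$ for all $l$. Let $\mathrm{fat}(\gamma)$ be the largest such $j$. We use the following covering bound from \cite{abch}; see \cite[Theorem 12.8]{ab}. For $0<\eta\le1$, a class of $[-1,1]$-valued functions on $H$ points has an $\eta$-cover in the supremum norm whose log-cardinality is at most
\begin{equation}
\label{eq:cover}
C\,\big(1+\mathrm{fat}(\eta/4)\big)\log^2(2H/\eta).
\end{equation}

\medskip
\noindent\emph{Step 1: a chaining bound.} We show that any predictable sequence $(z_t)$ with values in a fixed set of $H$ points of $K$ satisfies
\begin{equation}
\label{eq:chain}
\Ex\Big\|\sum_{t=1}^m\sigma_tz_t\Big\|_K\le C\,\fG_m\log^2(2Hm).
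\end{equation}
The norm is the supremum of $\sum_t\sigma_tg(z_t)$ over linear functions $g$ bounded by one on $K$. If this class $\gamma$-shatters $j$ points, then the functions $(g_\sigma-g_{-\sigma})/2$ show that $\gamma_j\ge\gamma$.

Put $D=\fG_m/\sqrt m\ge1$. If $4D\ge\sqrt m$, then \eqref{eq:chain} follows from the trivial bound $m\le4\fG_m$. Otherwise, consider $\eta\in(4D/\sqrt m,1]$. Since $\gamma_m\le D/\sqrt m<\eta/4$, we have $\mathrm{fat}(\eta/4)<m$. The definition of $D$ then gives $\mathrm{fat}(\eta/4)\le16D^2/\eta^2$.

Let $i^*$ be the largest $i\ge0$ with $2^{-i}>4D/\sqrt m$. For $1\le i\le i^*$, \eqref{eq:cover} gives a $2^{-i}$-cover on the $H$ points with log-cardinality at most $CD^24^i\log^2(2Hm)$. For $i=0$, use the cover $\{0\}$. Write each $g$ as a telescoping sum of its approximations in these covers, plus a remainder. The $i$th difference has supremum norm at most $3\cdot2^{-i}$. By Azuma's inequality and the maximal inequality for sub-Gaussian variables, its contribution to the expected supremum is at most
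\[
C\,2^{-i}\sqrt m\cdot D2^i\log(2Hm)=C\,\fG_m\log(2Hm).
\]
There are at most $\log_2m$ levels, and the remainder contributes at most $m2^{-i^*}\le8\fG_m$. This proves \eqref{eq:chain}.

\medskip
\noindent\emph{Step 2: comparing the complexities.} A deterministic sequence takes at most $m$ values, so \eqref{eq:chain} gives
\[
\fR_m\le C\,\fG_m\log^2(2m).
\]
Conversely, for $j\le m$, repeat each of the $j$ points attaining $\gamma_j$ exactly $\lfloor m/j\rfloor$ times, and fill the sequence with zeros. Khintchine's inequality gives $\fR_m\ge\gamma_jj\sqrt{\lfloor m/j\rfloor/2}\ge\gamma_j\sqrt{jm}/2$. Hence $\fG_m\le2\fR_m$.

The intercepts contribute at most $\sqrt m$ to the sequential complexity of $\cF_K$, so
\[
\fS_m\le\sqrt m+\sup_{\text{predictable }(z_t)}\Ex\Big\|\sum_{t=1}^m\sigma_tz_t\Big\|_K .
\]
The expectation is a convex function of the finitely many values taken by the predictable sequence. If $K$ is a polytope, its supremum is therefore attained with all these values at vertices. By \eqref{eq:chain}, $\fS_m\le C\,\fG_m\log^2(2Hm)$.

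\medskip
\noindent\emph{Step 3: conclusion.} Let $m$ attain $\Gamma_\fG(v,W)$. Comparing with $m=1$ gives $W\sqrt m\le W+v/\eps$. So $m\le(1+h/\eps)^2\le4n^3$ by \eqref{eq:h}. Evaluating $\Gamma_\fR$ at this $m$ yields
\[
\Gamma_\fR(v,W)\le C\log^2n\;\Gamma_\fG(v,W),
\]
and Theorem \ref{thm:lower} gives the lower bound for every $K$. For a polytope, evaluating $\Gamma_\fS$ at the same $m$ yields
\[
\Gamma_\fS(Lv,W)\le C\log^2(Hn)\,\Gamma_\fG(v,W)\le C\log^2(Hn)\,\Gamma_\fR(v,W),
\]
and Theorem \ref{thm:upper} gives the upper bound. \qed

\end{document}
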